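# Leaky Clipping Makes On-Policy Policy-Space Regression Converge Globally for Realizable Autoregressive Linear Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy post-training can make a good response so unlikely that it is never sampled again. We study this problem for autoregressive softmax-linear policies with shared parameters and noiseless outcome rewards, assuming that the model can represent the KL-regularized optimal policy. Policy-gradient flow can fail here even with reference resets. Sampled cross-entropy regression toward a fixed unnormalized target can retain error $\Omega(1/\log T)$ after $T$ steps. We prove that one change repairs the latter method: **multiply the negative clipped weights by a small, slowly increasing factor**. Suppose that the maximum reward is known and that the base model attains it with probability at least $1/C$ on each prompt. With two on-policy responses per step and a fixed reference, the method reaches squared Hellinger error $\varepsilon$ in $\widetilde O(CR^4/\varepsilon)$ rollouts, where $R$ scales as response length times parameter radius. The dependence on $C$ and $\varepsilon$ is optimal among all algorithms, up to logarithms. When the maximum reward is unknown, we prove polynomial convergence for a group objective, both on finite prompt sets and for sequence-level linear policies.

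## 1 Introduction

Reinforcement learning (RL) for language models trains a policy on its own responses. The parameters are shared, so an update that helps one response can suppress another, and a suppressed response stops supplying the gradient that would restore it. Huang et al. (2026) call this *coverage collapse*. They show that periodically resetting the KL reference yields polynomial convergence. Their end-to-end bounds treat a complete response as one softmax action and assume a linear reward. A language model normalizes at every token, and we show that this difference can defeat resets.

Minimum Cross-Entropy Policy Optimization (MCPO; Anonymous, 2026) suggests another route. It regresses the policy toward an unnormalized multiple of the optimal policy, using clipped weights. Its motivation is that cross-entropy gives the most direct update in a tabular model with exact natural gradients. That analysis leaves open the question that matters for training: **which objective reaches the optimal policy quickly when parameters are shared across tokens and prompts, and all samples come from the current policy?**

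We answer this question for autoregressive softmax-linear models that can represent the optimum. The main idea is to **use the unnormalized target as a floor**. With a large enough normalizer, both the base policy and the optimal policy lie above the target, and the parameters with this property form a convex set. Our update reacts strongly when a response falls below the floor and otherwise pulls only weakly toward the optimum. The weak pull can then push very little target mass out of sampling range.

Our contributions, all for noiseless rewards, are as follows:

- We give realizable instances on which policy-gradient flow with resets fails, and on which sampled cross-entropy with a fixed normalizer is exponentially slow (Proposition 1).
- Given a reward ceiling, we prove that leaky clipping preserves coverage throughout training and converges globally, with each prompt's error weighted by its target mass. The bound is dimension-free and tolerates misspecification (Theorem 1). In the realizable case, its dependence on coverage and accuracy is optimal up to logarithms (Theorem 2).
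- Under realizability, we remove the ceiling at polynomial cost for finite prompt sets and for sequence-level linear policies (Theorem 3).

## 2 Related Work

The closest convergence theory is that of Huang et al. (2026), whose requirement of purely on-policy data we adopt. Mousavi-Hosseini & Erdogdu (2026) bound the performance of policy gradient for linear autoregressive models in terms of the behavior policy's success probability. *Solvable Yet Lost* (2026) treats such models with one correct sequence per prompt. Foster et al. (2025) obtain polynomial guarantees through explicit exploration from chosen prefixes. If one may keep sampling from the base model, weighted supervised training is a convex problem (see Rohatgi et al., 2025, on the log-loss) and collapse does not arise. To our knowledge, no earlier result gives polynomial convergence of a purely on-policy gradient method to a general realizable autoregressive target from base coverage alone.

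Regression toward an unnormalized target goes back to distributional policy gradient (Parshakova et al., 2019; Korbak et al., 2022), and Go et al. (2023) relate its weights to $f$-divergences. Le Roux et al. (2025) treat positive and negative samples asymmetrically. Chen et al. (2025) show that cross-entropy controls coverage only weakly. Our proof uses the Moreau-envelope method of Davis & Drusvyatskiy (2019), with a moving comparator in the spirit of Zamani & Glineur (2023). The objective in Section 5.4 is the importance-weighted bound of Burda et al. (2016), with the leave-one-out estimator of Mnih & Rezende (2016) and Liévin et al. (2020). Our contribution there is the convergence theorem.

## 3 Preliminary

**Optimal Policy.** Prompts $s\sim\mathcal D$ and responses $a$ range over finite sets of any size. For a reward $r$ and a KL coefficient $\beta>0$, the optimal policy is
$$\pi^*(a|s)=\pi_{\rm ref}(a|s)\,e^{r(a,s)/\beta}/Z(s).$$
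We measure error by $\mathbb D_{\rm H}^2(p,q)=\frac12\sum_a(\sqrt{p(a)}-\sqrt{q(a)})^2$, computed separately at each prompt.

**Policy Class.** Let $\Theta\subset\mathbb R^d$ be compact and convex with diameter at most $D$, and let $\pi_{\rm ref}=\pi_{\theta_0}$ with $\theta_0\in\Theta$.

**Assumption 1.** *For all $s,a$, the map $\theta\mapsto\log\pi_\theta(a|s)$ is concave and differentiable, with gradient norm at most $L$.*

The main example is the autoregressive softmax-linear policy
$$\pi_\theta(a|s)=\prod_{h=1}^H\pi_\theta(a_h|s,a_{<h}),\qquad \pi_\theta(a_h|s,a_{<h})\propto\pi_{\rm ref}(a_h|s,a_{<h})\,e^{\langle\theta,\phi(s,a_{\le h})\rangle}.\tag{1}$$
It describes training the output layer of a frozen network. If $\|\phi\|\le1$, Assumption 1 holds with $L=2H$, and also $\|\nabla^2\log\pi_\theta\|\le L^2$. Throughout, $R=\max\{1,3LD\}$. An instance is *realizable* if $\pi^*=\pi_{\theta^*}$ for some $\theta^*\in\Theta$.

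**On-Policy Regression.** As in MCPO, replace $Z(s)$ by a normalizer $\widehat Z(s)$, and set
$$\hat\pi^*(a|s)=\frac{\pi_{\rm ref}(a|s)e^{r(a,s)/\beta}}{\widehat Z(s)}=\rho_s\pi^*(a|s),\qquad \rho_s=\frac{Z(s)}{\widehat Z(s)},\qquad v_\theta=\frac{\hat\pi^*}{\pi_\theta}.$$
Given a weight function $\sigma$, step $t$ draws a fresh prompt $s$ and two independent responses $a,a'\sim\pi_{\theta_t}(\cdot|s)$. It then computes
$$g_t=\big[\sigma(v_{\theta_t}(a|s))-\sigma(v_{\theta_t}(a'|s))\big]\nabla\log\pi_{\theta_t}(a|s),\qquad \theta_{t+1}=\mathrm{Proj}_\Theta(\theta_t+\eta g_t).\tag{2}$$
The second response is a leave-one-out baseline (Kool et al., 2019). No samples are stored.

## 4 Motivation: Two Ways to Lose the Optimal Policy

Realizability and a good base model do not suffice for either standard update.

**Proposition 1.** *There are realizable softmax-linear instances with rewards in $[0,1]$ that have the following properties.*

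1. *For each $\beta\le0.01$, there is an instance with $d=1$ and $H=2$ in which $\pi_{\rm ref}$ earns reward 1 with probability $1/32$. Exact policy-gradient flow, ordinary or natural, never exceeds expected reward $1/2$. This holds for every KL penalty and every schedule of resets of the reference to the current policy.*
2. *For each $T\ge10$, there is an instance with $d=2$ and $R=O(\log^2T)$ in which $\pi_{\rm ref}$ earns reward 1 with probability $1/2$ on each prompt. Run (2) with $\widehat Z=e^{1/\beta}$ and the cross-entropy weight $\sigma(v)=\min\{v,N\}-1$, for any $N\in[1,\infty]$ and any nonnegative step sizes chosen from the past. With probability at least $3/4$, the first $T$ iterates all have expected reward at most $1-1/(32000\log T)$. The expected reward of $\pi^*$ is at least $1-T^{-6}$.*

In the first instance, the policy gradient points directly away from $\theta^*$. In the second, the gain on common prompts outweighs the logarithmic penalty for suppressing the correct response to a rare prompt, until that response is no longer sampled.

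## 5 Leaky Policy-Space Regression

### 5.1 The Target as a Floor

**Definition.** Let $\bar r(s)\ge\max_ar(a,s)$ be a known reward ceiling, and choose
$$\widehat Z(s)=e^{\bar r(s)/\beta}.\tag{3}$$
With verifiable rewards, $\bar r$ is the score of a fully correct answer.

**Properties.** Under (3), we have $v\le1$ at the base policy and $v=\rho_s\le1$ at the optimal policy. By concavity, the set $\{\theta:\pi_\theta\ge\hat\pi^*\}$ is convex. Moreover, $\rho_s$ is at least the probability that the base model attains the ceiling.

### 5.2 Policy Update Objective

**Definition.** For a leak $\lambda\in[0,1]$, let
$$\sigma_\lambda(v)=\begin{cases}\lambda(v-1),&v\le1,\\ \min\{v-1,\,1\},&v>1.\end{cases}\tag{4}$$
Fix $T\ge2$ and $\delta\in(0,1)$, and put $\ell=\log(eT/\delta)$. *Leaky regression* runs (2) from $\theta_0$ for $2T$ steps, using $\sigma_{\lambda_t}$ with
$$\lambda_t=\frac{1}{240\ell}\min\{T^{\,t/T-1},\,1\}.\tag{5}$$
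It returns the uniform mixture $\bar\pi$ of the policies $\pi_{\theta_t}$ with $T\le t<2T$.

**Properties.** At $\lambda=1$, (4) is the MCPO weight with clipping thresholds $\pm1$. For each $\lambda$, the mean update is the negative gradient of a potential $\Phi_\lambda$. This potential starts at a value of at most $\lambda$, whereas each unit of target mass with $v>2$ costs a constant (Lemma 1). Thus the leak limits how much mass can be lost.

### 5.3 Theoretical Analysis

**Global Convergence.** We allow misspecification, measured in policy space. Suppose that some $\bar\theta\in\Theta$ satisfies
$$\mathbb E_s\Big[\rho_s\,\mathbb E_{a\sim\pi^*}\Big(\log\frac{\pi^*(a|s)}{\pi_{\bar\theta}(a|s)}\Big)_+\Big]\le\zeta.\tag{6}$$
Realizable instances have $\zeta=0$.

**Theorem 1.** *Suppose Assumption 1, (3) and (6) hold. Let $c_0$ be a sufficiently large absolute constant, set*
$$\gamma=\frac{c_0R^4\ell^5}{T}+8\ell\zeta,\qquad \eta=\frac{40\ell^2R^2}{L^2\gamma T},$$
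*and assume $\gamma\le1$. With probability at least $1-\delta$, leaky regression satisfies both of the following.*

1. *Coverage is preserved: for every $t\le2T$,*
$$\mathbb E_s\,\hat\pi^*\big(\{a:\pi_{\theta_t}(a|s)<\tfrac12\hat\pi^*(a|s)\}\,\big|\,s\big)\le14\gamma.$$
2. *The output is close to the optimum:* $\;\mathbb E_s\big[\rho_s\,\mathbb D_{\rm H}^2(\pi^*,\bar\pi)\big]\le480\,\ell\gamma$.

A response that attains the ceiling has $\hat\pi^*=\pi_{\rm ref}$. Part 1 therefore says that, at every step, correct responses keep at least half of their base probability, outside a set of base mass $14\gamma$.

**Corollary 1.** *In the realizable case of Theorem 1, if $\rho_s\ge1/C$ for all $s$, then $\widetilde O(CR^4/\varepsilon)$ rollouts give $\mathbb E_s\mathbb D^2_{\rm H}(\pi^*,\bar\pi)\le\varepsilon$. If only $\mathbb E_s[1/\rho_s]\le C$, then $\widetilde O(CR^4/\varepsilon^2)$ rollouts give mean total variation at most $\varepsilon$.*

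The first claim is immediate. The second follows from Cauchy–Schwarz and $\mathrm{TV}\le\sqrt2\,\mathbb D_{\rm H}$.

Every event $E$ satisfies $\bar\pi(E)\le2\pi^*(E)+4\mathbb D_{\rm H}^2$. On the instance of Proposition 1(2), the leak therefore reduces the reward deficit from $\Omega(1/\log T)$ to $\widetilde O(1/T)$.

**Optimality.** No objective or sampler improves the dependence on $C$ and $\varepsilon$ by more than logarithmic factors.

**Theorem 2.** *For every integer $C\ge33$ and every $\varepsilon\le1/50$, there is a family of realizable single-prompt softmax-linear instances with $\rho_s\ge1/C$ and $R=O(\log(C/\varepsilon))$ with the following property. Any algorithm that achieves $\mathbb D_{\rm H}^2\le\varepsilon$ with probability greater than $1/2$ on every instance needs $\Omega(C/\varepsilon)$ reward queries.*

### 5.4 Removing the Reward Ceiling

**Definition.** With a learned reward model, a tight ceiling may be unavailable. In that case, draw $G$ on-policy responses to each sampled prompt and update
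$$\theta\leftarrow\theta+\eta\sum_{i=1}^G\big[-\log(1-\omega_i)-\omega_i\big]\nabla\log\pi_\theta(a_i|s),\qquad \omega_i=\frac{v_\theta(a_i|s)}{\sum_jv_\theta(a_j|s)}.\tag{7}$$

**Properties.** The normalizer cancels in $\omega_i$. The weights are nonnegative and initially grow quadratically, which plays the role of the leak.

**Theorem 3.** *Suppose Assumption 1 and $\|\nabla^2\log\pi_\theta\|\le L^2$ hold on $\mathbb R^d$, the instance is realizable, and $\mathbb E_s\mathbb E_{\pi^*}[\pi^*/\pi_{\rm ref}]\le C$. Suppose also that either*

- *(a) the policy has the form (1) with $H=1$, in which case set $n=1$; or*
- *(b) $\mathcal D$ is uniform on $n$ prompts.*

*For all $\varepsilon,\delta\in(0,1)$, there are $G,T\le\mathrm{poly}(n,R,C,1/\varepsilon,\log(1/\delta))$ and a step size such that, with probability at least $1-\delta$, the uniform mixture $\bar\pi$ of the first $T$ iterates of (7) satisfies $\mathbb E_s\mathbb D_{\rm H}^2(\pi^*,\bar\pi)\le\varepsilon$.*

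Case (a) includes the softmax-linear, linear-reward setting of Huang et al. (2026), and $C$ may be taken to be their response coverage. The policy $\pi^*$ is then within $\beta\log C$ of the maximum expected reward. Hence their polynomial guarantee is also attainable with a fixed reference and a single loop.

## 6 Conclusion

For realizable autoregressive linear models, the shape of the regression weight decides whether on-policy training retains the responses it needs. Plain cross-entropy can lose them, and policy gradient can move the wrong way. When the base model can attain a known reward ceiling, a leaky clip converges globally with near-optimal dependence on coverage and accuracy.

## A Theoretical Analysis of Existing Updates

Write $\mathrm{sig}(x)=1/(1+e^{-x})$.

### A.1 Proof of Proposition 1(1)

The first token attempts the problem with probability $u=\mathrm{sig}(\theta)$ and otherwise gives a safe answer. After an attempt, the second token is correct with probability $p=\mathrm{sig}(2\theta-\log15)$. Take $\theta_0=0$ and $\theta^*=1/(2\beta)$, and let $p^*$ be the value of $p$ at $\theta^*$.

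Give reward 1 to a correct attempt, 0 to a wrong attempt, and $c=\frac12-\beta\log(16p^*)\in[0.47,0.5]$ to the safe answer. Under both $\pi^*$ and $\pi_{\theta^*}$, the wrong-to-correct odds are $15e^{-1/\beta}$ and the safe-to-correct odds are $e^{-\theta^*}/p^*$. Hence $\pi^*=\pi_{\theta^*}$.

The expected reward is $J(\theta)=c+u(p-c)$. For $\theta\le0$ we have $u\le1/2$ and $p\le1/16$, so $J\le1/2$ and
$$J'(\theta)=u\big[2p(1-p)-(1-u)(c-p)\big]\le u(0.125-0.2)<0.$$
The KL penalty has zero derivative at its reference parameter. If that parameter is nonpositive, the flow points left there and cannot cross it to the right. The natural gradient only multiplies the derivative by a positive scalar. By induction over resets, $\theta\le0$ at all times. ∎

### A.2 Proof of Proposition 1(2)

Let $M=4\log T$, $1/\beta=6\log T$ and $q=1/(4000M)$. Prompts A and B have probabilities $1-q$ and $q$. Each has a good response with reward 1 and a bad response with reward 0. The good responses have logits
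$$x_{\rm A}=\theta_1/M,\qquad x_{\rm B}=-\theta_1+\theta_2/2,$$
where subscripts denote coordinates. Training starts at $(0,0)$. Both logits equal $1/\beta$ at $\theta^*=(M/\beta,\,2(M+1)/\beta)$, so the instance is realizable. Let $\Theta=[-\theta_2^*,\theta_2^*]^2$.

Consider a prompt with logit $x$, and put $p=\mathrm{sig}(x)$. Its two ratios are $v_+=1/(2p)$ and $v_-=T^{-6}/(2(1-p))$. The update direction is $k\nabla x$. Here $k=0$ if the two sampled responses agree. Otherwise $k$ equals $\sigma(v_+)-\sigma(v_-)$ multiplied by $1-p$ or by $p$, according to their order. When $x\le1/\beta$, we have $k\ge0$ and $\mathbb Ek\le pv_+=1/2$.

Let $K_{\rm A}$ sum $\eta_tk/M$ over visits to A, and let $K_{\rm B}$ sum $\eta_tk$ over visits to B. Stop when $K_{\rm A}\ge2M$, when $K_{\rm B}\ge M$, or at time $T$. Before stopping, the projection is inactive and
$$\theta=(K_{\rm A}-K_{\rm B},\,K_{\rm B}/2),\qquad -1<x_{\rm A}<2,\qquad x_{\rm B}<1/\beta.$$
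In this range, a visit to A has $k\ge0.05$ with probability at least $0.2$.

Cap each increment of $K_{\rm A}$ at $2M$ and each increment of $K_{\rm B}$ at $M$. This does not change the stopping time. The conditional means of the capped increments are respectively at least $\min\{\eta_t,M\}/(200M)$ and at most $q\min\{\eta_t,M\}$. The capped $K_{\rm A}$ is at most $4M$ at stopping, so the capped $K_{\rm B}$ has mean at most $800M^2q$. By Markov's inequality, B triggers the stop with probability at most $800Mq=1/5$.

If A triggers the stop, then $\theta_1\ge M$ and $\theta_2\le M/2$, so $x_{\rm B}\le-3\log T$. These inequalities persist unless the good response to B is sampled, or the bad response to A is sampled while $x_{\rm A}>1/\beta$. Within $T$ steps, this has probability at most $2T(T^{-3}+T^{-6})\le1/20$.

Outside these events, the reward deficit is at least $0.1(1-q)$ before stopping and at least $q(1-T^{-3})$ afterwards. Both exceed $q/2=1/(32000\log T)$. Finally, $\pi^*$ has reward $\mathrm{sig}(1/\beta)\ge1-T^{-6}$. ∎

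## B Proofs

### B.1 The Potential

Put $z_\theta=\log v_\theta$, which is convex and $L$-Lipschitz in $\theta$. Define
$$f_\lambda(z)=\int_0^z\big(\sigma_\lambda(e^x)+\lambda\big)e^{-x}\,dx,\qquad \Phi_\lambda(\theta)=\mathbb E_s\sum_a\hat\pi^*(a|s)\big[f_\lambda(z_\theta)-\lambda\log\rho_s\big].$$
On the intervals $(-\infty,0]$, $[0,\log2]$ and $[\log2,\infty)$, the derivative $f'_\lambda$ equals $\lambda$, $1-(1-\lambda)e^{-z}$ and $(1+\lambda)e^{-z}$, respectively. Thus $0\le f_\lambda'\le1$, the function $f_\lambda$ is convex up to $\log2$, and $f_\lambda''\ge-1$ beyond it.

Let $m_c(\theta)=\mathbb E_s\,\hat\pi^*(\{a:v_\theta>c\}|s)$.

**Lemma 1.** *Let $g$ be the direction in (2) at $\theta$ with weight $\sigma_\lambda$. Then*

- *(a)* $\mathbb Eg=-\nabla\Phi_\lambda(\theta)$ *and* $\Phi_\lambda(\theta_0)\le\lambda$;
- *(b)* $m_{3/2}(\theta)\le14\,\Phi_\lambda(\theta)$;
- *(c)* $\|g\|\le2L$ *and* $\mathbb E\|g\|^2\le8L^2\Phi_\lambda(\theta)$;
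- *(d)* $\lambda\,\mathbb E_s[\rho_s\mathbb D_{\rm H}^2(\pi^*,\pi_\theta)]\le\Phi_\lambda(\theta)$.

*Proof.* We have $\hat\pi^*f'_\lambda(z_\theta)=\pi_\theta(\sigma_\lambda(v_\theta)+\lambda)$, and the score has mean zero. This gives the gradient identity. Since $z_{\theta_0}\le0$, we also have $\Phi_\lambda(\theta_0)\le\lambda\mathbb E_s[\rho_s\log(1/\rho_s)]\le\lambda$.

The function $\psi(v)=vf_\lambda(\log v)$ satisfies $\psi''(v)=\sigma_\lambda'(v)/v$ almost everywhere, and $\psi(\rho_s)=\lambda\rho_s\log\rho_s$. Because $\mathbb E_{\pi_\theta}v_\theta=\rho_s$, Taylor's formula gives
$$\Phi_\lambda(\theta)=\mathbb E_s\mathbb E_{\pi_\theta}B_s(v_\theta),\qquad B_s(v)=\int_{\rho_s}^v(v-u)\frac{\sigma'_\lambda(u)}{u}\,du\ge0.$$

For (b), if $v\ge3/2$, the part of the integral over $[1,3/2]$ gives $B_s(v)\ge v\log\frac32-\frac12\ge v/14$.

For (c), the weight $\sigma_\lambda$ is nondecreasing, 1-Lipschitz and constant beyond 2. Hence
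$$B_s(v)\ge\tfrac12\int_{\rho_s}^v\big(\sigma_\lambda(u)-\sigma_\lambda(\rho_s)\big)\,du\ge\tfrac14\big(\sigma_\lambda(v)-\sigma_\lambda(\rho_s)\big)^2.$$
It follows that $\mathbb E\|g\|^2\le2L^2\,\mathbb E_s\mathrm{Var}_{\pi_\theta}(\sigma_\lambda(v_\theta))\le8L^2\Phi_\lambda(\theta)$. The bound $\|g\|\le2L$ follows from $|\sigma_\lambda|\le1$.

For (d), we have $B_s(v)\ge\lambda F(v)$, where $F(v)=\int_{\rho_s}^{\min\{v,2\}}(v-u)u^{-1}du$. For $v\le2$,
$$F(v)=v\log(v/\rho_s)-v+\rho_s\ge(\sqrt v-\sqrt{\rho_s})^2.$$
Beyond 2, the slope of $F$ is $\log(2/\rho_s)\ge1/2$, while the right side has slope at most 1. Thus $F(v)\ge\frac12(\sqrt v-\sqrt{\rho_s})^2$ everywhere. The mean of this lower bound under $\pi_\theta$ is $\rho_s\mathbb D_{\rm H}^2(\pi^*,\pi_\theta)$. ∎

The next lemma shows that the potential is almost convex near any point where it is small.

**Lemma 2.** *If $\theta,p\in\Theta$ and $L\|\theta-p\|\le1/4$, then $m_2(\theta)\le14\Phi_\lambda(p)$ and*
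$$\langle\nabla\Phi_\lambda(\theta),\theta-p\rangle\ge\Phi_\lambda(\theta)-\Phi_\lambda(p)-7L^2\Phi_\lambda(p)\|\theta-p\|^2.$$

*Proof.* We have $|z_\theta-z_p|\le1/4<\log(4/3)$. Hence $\max\{v_\theta,v_p\}>2$ implies $v_p>3/2$, and Lemma 1(b) gives the first claim. The curvature bounds on $f_\lambda$ then give
$$f_\lambda(z_p)\ge f_\lambda(z_\theta)+f_\lambda'(z_\theta)(z_p-z_\theta)-\tfrac12L^2\|\theta-p\|^2\,\mathbf 1\{v_p>3/2\}.$$
Use $f'_\lambda\ge0$ and $z_p-z_\theta\ge\langle\nabla z_\theta,p-\theta\rangle$, integrate against $\hat\pi^*$, and apply Lemma 1(b). ∎

An increase in the leak can be offset by moving a comparison point toward $\bar\theta$.

**Lemma 3.** *Let $0<\lambda\le\lambda'\le1$ and $\alpha=1-\lambda/\lambda'$. For $p\in\Theta$, put $p^+=(1-\alpha)p+\alpha\bar\theta$. Then*
$$\Phi_{\lambda'}(p^+)\le\Phi_\lambda(p)+2\ell(\lambda'-\lambda)\big(14\Phi_\lambda(p)+1/T\big)+\alpha\zeta.$$

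*Proof.* Put $y=(1-\alpha)z_p+\alpha\log\rho_s$. Convexity gives $z_{p^+}\le y+\alpha\log(\pi^*/\pi_{\bar\theta})$. Since $0\le f'_{\lambda'}\le1$, condition (6) shows that replacing $z_{p^+}$ by $y$ costs at most $\alpha\zeta$.

Decompose $f_\lambda=\lambda f_1+(1-\lambda)f_0$. The function $f_0$ is nondecreasing and vanishes on $(-\infty,0]$. Since $y\le\max\{z_p,0\}$, we have $(1-\lambda')f_0(y)\le(1-\lambda)f_0(z_p)$.

The function $f_1$ is the identity up to $\log2$, and $f_1\le2$ everywhere. If $z_p\le\log2$, then
$$\lambda'\big(f_1(y)-\log\rho_s\big)=\lambda\big(f_1(z_p)-\log\rho_s\big).$$
If $z_p>\log2$, then $y\le z_p$, and the left side exceeds the right by at most $(\lambda'-\lambda)(2+\log(1/\rho_s))$.

It remains to integrate the factor $2+\log(1/\rho_s)$ against $\hat\pi^*$ over $\{v_p>2\}$. Prompts with $\rho_s\ge1/T$ contribute at most $2\ell\,m_2(p)\le28\ell\,\Phi_\lambda(p)$. Any other prompt contributes at most $\rho_s(2+\log(1/\rho_s))\le2\ell/T$. ∎

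### B.2 Proof of Theorem 1

Write $\Phi_t=\Phi_{\lambda_t}$, $\xi=\eta L^2$ and $\mu=16L^2\gamma$. We may take $c_0=10^9$, which gives
$$\mu\eta=16\gamma\xi,\qquad \xi\gamma T=40\ell^2R^2,\qquad \xi\le\frac{40}{c_0R^2\ell^3},\qquad 528\,\ell\xi\le\tfrac14.\tag{8}$$
Let $\alpha_t=1-\lambda_t/\lambda_{t+1}$. Then $\alpha_t\le\ell/T$ for $t<T$, and $\alpha_t=0$ afterwards.

Define
$$V_t=\min_{p\in\Theta}\big\{\Phi_t(p)+\mu\|\theta_t-p\|^2\big\},$$
and let $p_t$ be a minimizer. Put $d_t=\|\theta_t-p_t\|$ and $\Delta_t=\Phi_t(\theta_t)-\Phi_t(p_t)$. Comparison with $p=\theta_t$ gives $\Delta_t\ge\mu d_t^2$.

**One Step.** Suppose $V_t\le\gamma$. Then $\Phi_t(p_t)\le\gamma$ and $Ld_t\le1/4$, so Lemma 2 yields
$$\langle\nabla\Phi_t(\theta_t),\theta_t-p_t\rangle\ge\Delta_t-\tfrac7{16}\mu d_t^2\ge\Delta_t/2.\tag{9}$$
Bound $V_{t+1}$ using the point $(1-\alpha_t)p_t+\alpha_t\bar\theta\in\Theta$. Lemma 3, nonexpansiveness of the projection and $1/T\le\gamma$ give
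$$V_{t+1}-V_t\le30\ell\gamma(\lambda_{t+1}-\lambda_t)+\alpha_t\zeta+2\mu\alpha_tDd_t+2\mu\alpha_t^2D^2+X_t,\tag{10}$$
where $X_t=2\mu\eta\langle g_t,\theta_t-p_t\rangle+2\mu\eta^2\|g_t\|^2$. By Young's inequality, $\mu d_t^2\le\Delta_t$ and $\mu\eta\le1/2$,
$$2\mu\alpha_tDd_t+2\mu\alpha_t^2D^2\le\tfrac14\mu\eta\Delta_t+5\alpha_t^2D^2/\eta.\tag{11}$$

**Sampling Noise.** Let $\mathbb E_t$ denote expectation given the past. We have
$$|X_t|\le2\mu\eta\|g_t\|(d_t+2\eta L)\le\mu\eta\|g_t\|/L\le2\mu\eta.$$
Equation (9) and Lemma 1 therefore give
$$\mathbb E_tX_t\le\mu\eta\big(-\Delta_t+16\xi\Phi_t(\theta_t)\big),\qquad \mathbb E_tX_t^2\le8\mu^2\eta^2\Phi_t(\theta_t).$$
Set $\kappa=4\ell/\gamma$, so that $\kappa|X_t|\le128\ell\xi\le1$. Use $e^x\le1+x+x^2$ for $|x|\le1$, together with $\Phi_t(\theta_t)\le\Delta_t+\gamma$ and (8). This gives
$$\kappa^{-1}\log\mathbb E_te^{\kappa X_t}\le\mu\eta\big(-\Delta_t+528\ell\xi\,\Phi_t(\theta_t)\big)\le\mu\eta\big(-\tfrac34\Delta_t+528\ell\xi\gamma\big).\tag{12}$$

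Let $\tau$ be the first time that $V_t>\gamma$, capped at $2T$. Put $Y_t=X_t-\kappa^{-1}\log\mathbb E_te^{\kappa X_t}$ for $t<\tau$, and $Y_t=0$ otherwise. The process $\exp(\kappa\sum_{u<t}Y_u)$ is a martingale with mean one. By Markov's inequality, $\sum_{t<\tau}Y_t\le\ell/\kappa=\gamma/4$ with probability at least $1-\delta$.

**Summation.** On this event, (10)–(12) give
$$V_\tau+\frac{\mu\eta}{2}\sum_{t<\tau}\Delta_t\le V_0+30\ell\gamma\lambda_T+\ell\zeta+\frac{5\ell^2D^2}{\eta T}+1056\,T\ell\xi\gamma\mu\eta+\frac\gamma4.$$
Each of the first five terms on the right is at most $\gamma/8$:

- The first is at most $\lambda_0\le1/T$, by Lemma 1(a).
- The second, third and fourth are bounded by the choices of $\lambda_T$, $\gamma$ and $\eta$, respectively.
- The fifth is at most $1056\cdot16\cdot1600\,\gamma/c_0$, by (8).

The right side is thus at most $7\gamma/8$. Consequently $\tau=2T$, and $V_t\le\gamma$ for all $t\le2T$. Lemma 2 gives $m_2(\theta_t)\le14\gamma$, which is part 1.

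The same inequality gives $T^{-1}\sum_{t<2T}\Delta_t\le2\gamma/(\mu\eta T)\le\gamma$. Hence the average of $\Phi_t(\theta_t)$ over $T\le t<2T$ is at most $2\gamma$. On these steps $\lambda_t=1/(240\ell)$. Lemma 1(d) and convexity of $\mathbb D_{\rm H}^2$ give part 2. ∎

### B.3 Proof of Theorem 2

Let $k=\lfloor1/(25\varepsilon)\rfloor\ge2$, $m=(C-1)k$ and $\beta=1/\log m$. The reference is uniform on $k+m$ responses. The first $k$ responses, and one hidden response $j$ among the other $m$, have reward 1. All others have reward 0. With $\bar r=1$, we have $\rho_s\ge1/C$ and $\pi^*(j)\ge1/(k+2)$.

Give the first $k$ responses a common unit feature, and give every other response its own orthogonal unit feature. Each instance is then realizable in the ball of radius $\sqrt2/\beta$.

Fix the randomness of an algorithm that makes at most $m/4$ queries. Run it with reward 0 on all of the last $m$ responses, and let $\pi$ be its output. At most $4(k+2)\le m/4$ responses have $\pi(a)\ge1/(4(k+2))$. Thus at least half of the choices of $j$ are unqueried and below this threshold. For those choices the true run is identical, and
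$$\mathbb D_{\rm H}^2(\pi^*,\pi)\ge\frac1{8(k+2)}>\varepsilon.$$
Averaging over the randomness shows that some $j$ causes failure with probability at least $1/2$. Since $m=\Omega(C/\varepsilon)$, the theorem follows. ∎

### B.4 Proof of Theorem 3

Work in the ball $\|\theta-\theta^*\|\le3D$, where $w=\pi^*/\pi_\theta$ satisfies $|\log w|\le R$. Take $G\ge8$. Let $\bar w$ be the average of $w$ over a group, and define
$$\Psi_s(\theta)=-\mathbb E\log\bar w=\mathbb E[\bar w-1-\log\bar w]\ge0,\qquad \Psi=\mathbb E_s\Psi_s.$$

**Gradient and Initial Value.** Differentiation gives
$$-\nabla\Psi_s=\mathbb E\sum_i(\log\bar w-\omega_i)\nabla\log\pi_\theta(a_i|s).$$
Subtract from the $i$th weight the baseline $\log(G^{-1}\sum_{j\ne i}w_j)$, which is independent of $a_i$. This shows that the direction $g$ in (7) has mean $-\nabla\Psi$.

A weight in (7) is at most $\omega_i$ when $\omega_i\le1/2$. At most one index has $\omega_i>1/2$, and its weight is at most $\log(1+e^{2R})\le3R$. Hence $\|g\|\le4RL$. Differentiating $\Psi$ twice gives $\|\nabla^2\Psi\|\le6RG^2L^2$.

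For $y\ge e^{-R}$, we have $y-1-\log y\le4R(y-1)^2$. Bounding the variance of $\bar w$ then gives $\Psi(\theta_0)\le4RC/G$.

**The Potential Controls Coverage.** Let $u_s=\mathbb E_{\pi^*}\min\{w/G,1\}$. From $e^{-x}\ge1-x+\frac13x\min\{x,1\}$ for $x\ge0$, we get
$$\mathbb Ee^{-\bar w}\ge\Big(1-\frac1G+\frac{u_s}{3G}\Big)^G\ge e^{-1}\Big(1-\frac1G+\frac{u_s}3\Big).$$
Comparing second derivatives shows that $e^{-y}-e^{-1}+e^{-1}(y-1)\le y-1-\log y$. Thus $\mathbb Ee^{-\bar w}\le e^{-1}+\Psi_s$, and so $u_s\le9\Psi_s+3/G$.

Call a prompt *covered* if $u_s\le G^{-1/2}$. Whenever $\Psi\le5RC/G$, Markov's inequality bounds the probability of an uncovered prompt by $48RC/\sqrt G$. Choose $G$ polynomially large so that this is less than $\min\{\varepsilon/4,1/n\}$.

**Progress on a Covered Prompt.** Let $I_s=\langle-\nabla\Psi_s,\theta^*-\theta\rangle$, $S=\sum_{j=2}^Gw_j$ and $k(x)=\log(1+x)-x/(1+x)$. The weight of $a_1$ is $k(w_1/S)\ge0$. Concavity of $\log\pi_\theta$ gives
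$$I_s\ge G\,\mathbb E\big[k(w_1/S)\log w_1\big].$$
On $[0,1]$, the function $k$ is convex and lies between $x^2/8$ and $x^2/2$. In particular, $k(x)/x$ is nondecreasing there. For each fixed $S\ge1$, it follows that
$$\mathbb E_{\pi_\theta}\big[k(w/S)\log w\big]\ge k(1/S)\,\mathbb E_{\pi_\theta}\big[w\log w;\,w\le S\big]\ge2k(1/S)\big(\mathbb D_{\rm H}^2-\pi^*(w>S)\big).$$
Here $\mathbb D_{\rm H}^2=\mathbb D_{\rm H}^2(\pi^*,\pi_\theta)$, and the last step uses $w\log w\ge(w-1)+(\sqrt w-1)^2$.

On a covered prompt, $\pi^*(w>G/8)\le8/\sqrt G$ and $\mathbb E_{\pi_\theta}[w;\,w\le2\sqrt G]\ge1/2$. The multiplicative Chernoff bound, applied to the truncated weights, gives $\Pr(S<G/8)\le e^{-\sqrt G/64}$. Also, $\Pr(S>4G)\le1/4$.

For large $G$, the sum $S$ therefore lies in $[G/8,4G]$ with probability at least $1/2$. On $\{S<G/8\}$, use $k(w/S)\log w\ge-3R^2$. Altogether,
$$I_s\ge\frac{\mathbb D_{\rm H}^2}{128G}-\frac{512}{G^{3/2}}-3GR^2e^{-\sqrt G/64}\ge\frac{\mathbb D_{\rm H}^2-\varepsilon/4}{128G}$$
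once $G$ exceeds a polynomial in $R$ and $1/\varepsilon$.

**Uncovered Prompts.** In case (b) there are none, because each prompt has probability $1/n$. In case (a),
$$\langle\nabla\log\pi_\theta,\theta^*-\theta\rangle=\log w-\mathbb E_{\pi_\theta}\log w.$$
Hence $I_s=G\,\mathbb E_S\mathrm{Cov}_{\pi_\theta}(k(w/S),\log w)\ge0$, since both functions increase with $w$. In either case,
$$\Psi(\theta)\le\frac{5RC}{G}\quad\Longrightarrow\quad \mathbb E_sI_s\ge\frac{\mathbb E_s\mathbb D_{\rm H}^2(\pi^*,\pi_\theta)-\varepsilon/2}{128G}.\tag{13}$$

**Iteration.** Set $\eta=256GD^2/(\varepsilon T)$, with $T$ large enough that every step has length at most $D$. Stop if $\Psi(\theta_t)>5RC/G$ or $\|\theta_t-\theta^*\|>2D$. Up to and including the stopping time, Taylor expansion and (13) give
$$\Psi(\theta_t)\le\frac{4RC}G+E_t,\qquad \|\theta_t-\theta^*\|^2\le D^2-\frac{4D^2}{\varepsilon T}\sum_{j<t}\Big(\mathbb E_s\mathbb D_{\rm H}^2(\pi^*,\pi_{\theta_j})-\frac\varepsilon2\Big)+D^2E_t'.$$
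Each of $E_t$ and $E_t'$ is a sum of martingale differences of size at most $P/T$ and remainders of size at most $P/T^2$, where $P=\mathrm{poly}(G,R,1/\varepsilon)$. This follows from the bounds on $\|g\|$ and $\|\nabla^2\Psi\|$.

By the maximal Azuma inequality, a polynomially large $T$ ensures $E_t\le RC/G$ and $E'_t\le1$ for all $t\le T$, with probability at least $1-\delta$. On this event $\Psi(\theta_t)\le5RC/G$ and $\|\theta_t-\theta^*\|^2\le4D^2$, so the process never stops. At $t=T$, the second inequality shows that the average error of the iterates is at most $\varepsilon$. Convexity of $\mathbb D_{\rm H}^2$ completes the proof. ∎

## C Limitation

The convergence theorems require log-probabilities that are concave in the parameters, so they do not cover training all layers of a transformer. Theorem 1 is informative only on prompts where $\rho_s$ is not too small, and its factor $R^4$ may not be optimal. Theorem 3 uses large groups and leaves open the case of autoregressive policies on a stream of new prompts with no reward ceiling. Proposition 1(2) concerns a fixed normalizer, whereas MCPO computes its normalizer from each batch. We report no experiments.
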